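\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[hidelinks]{hyperref}
\setlist[enumerate]{leftmargin=2.6em,itemsep=2pt,topsep=4pt}
\allowdisplaybreaks[1]
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{conjecture}{Conjecture 4}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\Kinf}{\mathcal K_\infty}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\D}{D^+}
\newcommand{\one}{\mathbf 1}
\newcommand{\bl}{\bar\ell}
\newcommand{\bL}{\bar L}
\newcommand{\tp}{\tilde p}
\newcommand{\tq}{\tilde q}

\title{\textbf{Scalar Counterexamples with One Discrete Delay to the Pointwise Dissipation Conjecture on ISS}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

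\begin{abstract}
We prove that a Lyapunov--Krasovskii functional with a pointwise dissipation rate does not guarantee input-to-state stability (ISS), even for smooth scalar equations with one discrete delay and one affine input. In a first example, a constant input produces an unbounded solution. A second example is uniformly globally stable and still not ISS. In both the functional is coercive, and the dissipation rate can grow arbitrarily fast at infinity.
\end{abstract}

\section{Introduction and the conjecture}
Krasovskii's stability theorem only asks a Lyapunov--Krasovskii functional (LKF) to decrease at a rate depending on the present value of the solution. Whether such a rate also suffices for ISS was asked in~\cite{cpmc} and became Conjecture~4 of~\cite[Section~8.3]{survey}. The answer is positive under growth restrictions~\cite{cpmc,growth}, or when the same functional satisfies a Lyapunov condition for uniform global stability~\cite{mwcb}.

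De~Iuliis and Pepe~\cite{dp} gave a counterexample with two states and two inputs. Its vector field contains the LKF itself, a nonsmooth maximum over the whole history, and its destabilizing input has shorter and shorter pulses. A later counterexample, which is uniformly globally stable, is reported in~\cite[Remark~2.19]{mwcb}; we know it only through that report.

Here we obtain both kinds of failure for equations of the form
\begin{equation}\label{eq:scalar}
 \dot x(t)=g\big(x(t),x(t-1)\big)+b\big(x(t),x(t-1)\big)u(t),\qquad x(t),u(t)\in\R,
\end{equation}
with $g,b\in C^\infty$, a coercive LKF and a constant input. The numbers of states, inputs and delays are all minimal: without a delay, pointwise dissipation gives an integral-to-integral estimate, which implies ISS~\cite{sontag}. Unlike~\cite{dp}, we obtain neither a quadratic upper bound on the LKF nor a square-root rate of divergence, and our constants are too large for simulation.

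As in~\cite{dp}, ISS fails because the solution has high peaks that are too narrow to register in the dissipation integral. In~\eqref{eq:scalar} the vector field sees only two values of the solution, so it cannot measure the width of a peak. The main task is therefore to let narrow peaks propagate while stopping wide ones, for all histories and inputs. We do this with chains of hysteresis loops and a count of oscillations, in the spirit of discrete Lyapunov functions~\cite{ms}. The LKF is then a variant of Willems' available storage~\cite{willems}.

\paragraph{Notation.}
Let $\X=C([-1,0];\R)$ with the maximum norm $\norm\cdot$, and let $x_t(\theta)=x(t+\theta)$. Equation~\eqref{eq:scalar} reads $\dot x(t)=f(x_t,u(t))$, where $f$ is Lipschitz on bounded sets. Inputs are measurable and locally essentially bounded. Solutions exist, are unique, and continue as long as they stay bounded~\cite[Theorem~2]{survey}. The comparison classes $\Kinf$, $\mathcal N$, $\mathcal{KL}$ are those of~\cite{survey}.

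An LKF is a map $V:\X\to\R_{\ge0}$, Lipschitz on bounded sets, with $\underline\alpha(|\phi(0)|)\le V(\phi)\le\overline\alpha(\norm\phi)$ for some $\underline\alpha,\overline\alpha\in\Kinf$. It is \emph{coercive} if $|\phi(0)|$ can be replaced by $\norm\phi$. Its Driver derivative is
\[
 \D V(\phi,w)=\limsup_{h\downarrow0}\frac{V(\phi_{h,w})-V(\phi)}h,\qquad
 \phi_{h,w}(\theta)=\begin{cases}\phi(\theta+h),&\theta<-h,\\ \phi(0)+(\theta+h)w,&\theta\ge-h.\end{cases}
\]
The system is ISS if all solutions satisfy $|x(t)|\le\beta(\norm{x_0},t)+\mu(\norm{u_{[0,t]}}_\infty)$ for $t\ge0$, with fixed $\beta\in\mathcal{KL}$ and $\mu\in\mathcal N$. It is \emph{uniformly globally stable} (UGS) if this holds with a $\Kinf$ function of $\norm{x_0}$ in place of $\beta$. It is \emph{robustly forward complete} if bounded sets of histories and inputs give uniformly bounded solutions on bounded time intervals.

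\begin{conjecture}[{\cite[Section~8.3]{survey}}]
A system is ISS whenever there are an LKF $V$, $\alpha\in\Kinf$ and $\gamma\in\mathcal N$ with $\D V(\phi,f(\phi,u))\le-\alpha(|\phi(0)|)+\gamma(|u|)$ for all $\phi$ and $u$.
\end{conjecture}

\section{The dynamics and the main results}
Fix a locally Lipschitz $\alpha\in\Kinf$ with $\alpha(s)=O(s^2)$ as $s\to0$, for instance the rate $s^2/2$ of~\cite{dp}. Put $\hat\alpha(s)=s^2+2\alpha(s)$. We first build an equation with delay $\Delta=100$, state $z$ and input $v$. It is rescaled to the form~\eqref{eq:scalar} in Section~\ref{sec:V}.

\paragraph{Cutoffs.}
Let $\chi$ be smooth and nondecreasing, zero exactly on $(-\infty,0]$, and equal to $1$ on $[1,\infty)$. Then $\chi_{[a,a']}(s)=\chi(s-a+1)\chi(a'+1-s)$ equals $1$ on $[a,a']$ and vanishes outside $(a-1,a'+1)$. Fix a smooth $\kappa:\R\to[0,\frac1{200}]$ with support in $[-299,-1]$ and integral $1$. Fix a smooth $\psi:\R\to[-5,5]$ with
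\[
 \psi(-3)=5,\qquad \psi=0\text{ on }[-2,2],\qquad \psi(3)=-5 .
\]

\paragraph{Parameters.}
Set $L_0=30$, $L_1=400$, $U_0=10^4$, $S_0=M_0=1$, and write $\tau_i=2L_{i+1}/U_i$. For $i=1,2,\dots$ define, in this order,
\begin{gather*}
 N_i=(36S_{i-1}+1)(M_{i-1}+1),\qquad h_{i,j}=L_i+5+20j\quad(0\le j\le N_i),\\
 \bL_i=h_{i,N_i}+12,\qquad L_{i+1}=\bL_i+300,\qquad w_i=\frac1{U_{i-1}},\qquad
 \eta_i=\frac{w_i}{40(N_i+1)},\qquad M_i=\frac{4\Delta}{\eta_i}.
\end{gather*}
Let $U_i$ be the least positive integer such that
\begin{equation}\label{eq:eps}
 \varepsilon_i:=(M_i+2)(4N_i+8)^{M_i+5}\,\tau_i\le\min\Big\{\frac{\eta_i}4,\ \frac{2^{-i}}{\hat\alpha(35+i)}\Big\},
\end{equation}
and let $S_i=8L_{i+1}U_i$. The time scales are thus ordered:
\begin{equation}\label{eq:scales}
 800\,w_{i+1}\le\tau_i\le\varepsilon_i\le\eta_i/4\le w_i/160\qquad(i\ge1).
\end{equation}
We call $[L_i,\bL_i]$ the $i$th \emph{zone} and $[L_i-300,L_i]$ the \emph{gap} below it. When $i$ is fixed we drop it from $h_{i,j},N_i,U_i,\tau_i,\eta_i,w_i$. We write $j^-=\max\{j-1,0\}$.

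\paragraph{The equation.}
Let $d$ be smooth, odd and nondecreasing, with $d(s)=s$ on $[0,20]$ and $d=U_i$ on $[L_i,L_{i+1}-1]$ for all $i\ge0$. For each $i\ge1$, with $I_0=[8,h_0+10]$ and $I_j=[h_j-10,h_j+10]$ for $j\ge1$, define
\begin{align*}
 A_i(p,q)&=\frac2{\eta}\,\chi_{[3,8]}(p)\,\chi_{[h_0+8,\,h_N+11]}(q),\\
 H_i(p,q)&=2U\chi(h_N-q)\sum_{j=0}^{N}\chi_{I_j}(p)\,\chi\big(q-h_{j^-}-\psi(p-h_j)\big),\\
 W_i(p,q)&=\chi_{[8,\,h_{i+1,0}+10]}(p)\Big[d(p)\chi_{[-4,4]}\big(8(q-h_N)\big)+S_i\chi_{[-1,1]}\big(8(q-h_N)\big)\Big].
\end{align*}
These terms form \emph{block} $i$. They vanish unless $p>2$ and $L_i<q<\bL_i$. The $j$th summand of $H_i$ is \emph{rung} $j$. Set
\begin{gather*}
 P=\sum_{i\ge1}(A_i+H_i+W_i),\qquad K(p,q)=\chi(p)\,p^2d(q)\sum_{i\ge1}\kappa(q-L_i),\\
 F(q,y)=2d(y)\chi(y-30)\chi(y-q),\qquad b_0(z,y)=\chi_{[-4,4]}(z)\chi_{[-5,5]}(y).
\end{gather*}
The sums are locally finite, so these four functions are smooth and nonnegative. With $z=z(t)$ and $y=z(t-\Delta)$, the system is
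\begin{equation}\label{eq:system}
 \boxed{\dot z=-d(z)+P(z,-y)-K(z,-y)-F(-z,y)+b_0(z,y)\,v.}
\end{equation}

The terms have the following roles. The term $F$ copies a positive peak into a negative one, and one delay later $P$ turns this into a higher positive peak. For that to happen, the input must first have raised $z$ above $2$; the term $K$ undoes this preparation after each peak. The term $A_i$ starts the new peak with a lag of at least $\eta_i$, which shortens it. The term $H_i$ raises it by one rung. Finally, $W_i$ sends it to the next zone, but only while $-y$ is in a narrow window around $h_N$. The hysteresis $\psi$ prevents solutions that come from lower zones from lingering in this window.

\begin{theorem}[Divergence]\label{thm:main}
Let $\alpha\in\Kinf$ be locally Lipschitz, with $\alpha(s)=O(s^2)$ as $s\to0$. There are $g,b\in C^\infty(\R^2)$, with $g(0,0)=0$ and $b$ compactly supported, a functional $V$ and a number $u_*>0$ such that system~\eqref{eq:scalar} has the following properties.
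\begin{enumerate}[label=\textup{(\roman*)}]
\item $V$ is Lipschitz on bounded sets, and $\frac12\norm\phi^2\le V(\phi)\le\overline\alpha(\norm\phi)$ for some $\overline\alpha\in\Kinf$.
\item The system is robustly forward complete, and
\[
 \D V(\phi,f(\phi,u))\le-\alpha(|\phi(0)|)+u^2\qquad\text{for all }\phi\in\X,\ u\in\R.
\]
\item For the constant input $u\equiv u_*$, the solution from some smooth history is unbounded.
\end{enumerate}
In particular, the system is not ISS.
\end{theorem}

\begin{theorem}[A UGS counterexample]\label{thm:ugs}
Theorem~\ref{thm:main} remains true, for another system of the same form, with \textup{(iii)} replaced by:
\begin{enumerate}
\item[\textup{(iii$'$)}] The system is UGS, but for $u\equiv u_*$ it has solutions with arbitrarily large $\limsup_{t\to\infty}|x(t)|$.
\end{enumerate}
\end{theorem}

Sections~\ref{sec:estimates} and~\ref{sec:div} prove Theorem~\ref{thm:main}, and Section~\ref{sec:ugs} proves Theorem~\ref{thm:ugs}.

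\section{Global estimates and the Lyapunov--Krasovskii functional}\label{sec:estimates}
\subsection{Bounds and forward completeness}
Fix any solution of~\eqref{eq:system} and put $p(t)=z(t)$, $q(t)=-z(t-\Delta)$. For $t>0$ the solution is $C^1$ wherever $|z|>5$. We have $\dot p\le-d(p)+P(p,q)$ whenever $p\ge5$, and
\begin{equation}\label{eq:p}
 \dot p=-d(p)+P(p,q)-K(p,q)\qquad\text{if }p\ge0,\ q\ge6.
\end{equation}
If $t>\Delta$ and $q(t)>5$, then $\dot q=-d(q)+F(q,y)$ with $y=p(t-2\Delta)$. We call $y$ the \emph{driver} of $q$. Hence
\begin{equation}\label{eq:q}
 \dot q\ge-d(q)\text{ always},\qquad
 \begin{cases}\dot q=-d(q),&y\le\max\{q,30\},\\ \dot q\ge d(y),&y\ge\max\{q,30\}+1.\end{cases}
\end{equation}
A function $\xi$ \emph{falls freely} if $\dot\xi\le-d(\xi)$. From any height, a free fall passes below $L_i$ within time $\sum_{r\ge i}\tau_r/2<\frac34\tau_i$. It reaches $5$ within time $\tau_0+\frac12+\ln4<2$, since $\tau_0=0.08$.

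\begin{lemma}\label{lem:basic}
\begin{enumerate}[label=\textup{(\alph*)}]
\item $|z|\le\norm{z_t}+400$ on $[t,t+\Delta]$. Thus the system is robustly forward complete.
\item If $\Delta\le t_1<t_2$, $q(t_1)\ge L_i$ and $q(t_2)\le L_i-300$ for some $i\ge1$, then $p\le1$ at some time in $(t_1,t_2]$. While $q\ge6$, $p$ cannot cross the levels $1$ and $2$ upwards.
\item An interval in $[\Delta,\infty)$ on which $q>30$ has length at most $\Delta+1$. For $t\ge2\Delta$, $p(t)>5$ implies $q(t)>30$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) By inspection, $P(p,q)>0$ requires $p<q+400$, and $F(q,y)>0$ requires $q<y$. So on $[t,t+\Delta]$, $|z|$ decreases whenever $|z|\ge\norm{z_t}+400$.

(b) Shrink $[t_1,t_2]$ so that $q$ stays in the gap and goes from its upper end to its lower end. Then $P=0$, so $p$ decreases while positive. If $p(t_2)>1$, then $p>1$ throughout, and
\[
 \frac{\mathrm d}{\mathrm dt}\frac1p\ge d(q)\kappa(q-L_i)\ge-\dot q\,\kappa(q-L_i).
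\]
Integration gives $1/p(t_2)>1$, a contradiction. The second claim follows from~\eqref{eq:p}, since $P=0$ for $p\le2$.

(c) If $z<-30$ on $[t-\Delta-1,t]\subset[0,\infty)$, then $-z$ falls freely on $[t-1,t]$, which is impossible since $\tau_0<1$. Next let $p(t)>5$. Then $P>0$ somewhere in $[t-2,t]$. At the supremum $t_1$ of such times, $q\ge L_1$. If $q(t)\le30$, part (b) gives $p\le1$ at a time in $(t_1,t]$. After that time $P=0$, so $p(t)\le5$, a contradiction.
\end{proof}

\subsection{Peaks become shorter}
An \emph{episode} is a component $E$ of $\{t:q(t)>30\}$ with left endpoint $s\ge2\Delta$. By Lemma~\ref{lem:basic}(c), $p(s)\le5$, and every $t\ge4\Delta$ with $p(t)>5$ lies in an episode. An episode is \emph{live} if $p>30$ somewhere in it. In that case put
\[
 a=\inf\{t\in E:p>30\},\qquad e=\sup\{t\in E:p\ge30,\ P(p,q)>0\},\qquad\lambda=e-a.
\]
Since $\dot p(a)\ge0$, we have $P>0$ at time $a$, so $0\le\lambda\le\Delta+1$. Let $\ell$ and $\bl$ be the indices of the zones containing $q(a)$ and $q(e)$. After time $e$, $p$ falls freely in $E$ while it is above $30$. Lemma~\ref{lem:basic}(b) gives $p>2$ on $[s,e]$, and therefore
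\begin{equation}\label{eq:mono}
 t\in[s,e],\ q(t)\ge L_i\quad\Longrightarrow\quad q>L_i-300\ \text{ on }[t,e].
\end{equation}
In particular $\ell\le\bl$, $q<L_{\ell+1}$ on $[s,a]$, and $q<L_{\bl+1}$ on $[s,e]$.

\begin{lemma}\label{lem:episodes}
\begin{enumerate}[label=\textup{(\alph*)}]
\item The interval between two live episodes is longer than $1$, and the integral of $v^2$ over it is at least $1$.
\item Every episode $E$ with $s\ge7\Delta$ has a unique \emph{parent}: a live episode $E'$ with $E-2\Delta\subset[a',e'+2\tau_0]$. Every point of $E-2\Delta$ at which $p>30$ lies in $E'$.
\item If this $E$ is live, then $a\ge a'+2\Delta+\eta_\ell$ and $e\le e'+2\Delta+2\tau_{\bl}$. Hence $\lambda\le\lambda'-\eta_\ell/2$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) A live episode ends with $p\le1$, and the next one starts with $p>2$. So $q$ drops below $6$ in between, which by~\eqref{eq:q} takes longer than $\ln(20/6)>1$. While $p$ goes from $1$ to $2$ we have $\frac{\mathrm d}{\mathrm dt}p^2\le-2p^2+2p|v|\le v^2$.

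(b) Let $t\in E$. By~\eqref{eq:q}, $p>30$ at some point of $[t-2\Delta-\tau_0,t-2\Delta]$. This point lies in a live episode $E'$, and in fact in $[a',e'+\tau_0]$. By (a) and the connectedness of $E$, the episode $E'$ is the same for all such points and all $t$.

(c) Before time $a$, $p$ must rise from $5$ to $7$. Only $A_1,\dots,A_\ell$ can raise it there, so $\dot p\le2/\eta_\ell$. Thus $a\ge s+\eta_\ell\ge a'+2\Delta+\eta_\ell$.

The driver exceeds $L_{\bl}$ at some $t\in E\cap[e-\tau_{\bl},e]$. Otherwise $q$ would stay in $[L_{\bl},L_{\bl+1})$ on all of $[e-\tau_{\bl},e]$ while decreasing at speed at least $U_{\bl}$, which is impossible. Since $p$ falls freely after $e'$, we get $t-2\Delta\le e'+\tau_{\bl}$. Finally $2\tau_{\bl}\le2\tau_\ell\le\eta_\ell/2$.
\end{proof}

A \emph{lineage} is a sequence $E_0,\dots,E_n$ of live episodes, each the parent of the next. We shift $E_k$ back by $2k\Delta$: we write $p_k(t)=p(t+2k\Delta)$ and $q_k(t)=q(t+2k\Delta)$, and $s_k,a_k,e_k$ for the shifted times. Then $p_{k-1}$ is the driver of $q_k$, and $s_{k-1}<a_{k-1}\le s_k$. By Lemma~\ref{lem:episodes}(c), $\lambda_k$ decreases with $k$, and
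\begin{equation}\label{eq:count}
 \text{at most $M_i$ indices $k\ge1$ satisfy }\ell_k\le i.
\end{equation}

\begin{lemma}\label{lem:height}
Fix $i\ge1$ and $t\le\infty$, and suppose $q_0<L_i$ on $[s_0,e_0]\cap(-\infty,t]$. For $1\le k\le\min\{n,N\}$, on the part of the shifted $k$th episode up to time $t$,
\[
 q_k\le h_{k-1}+11\le h_N-9,\qquad p_k\le h_k+11 .
\]
\end{lemma}
\begin{proof}
The blocks below $i$ vanish for $p\ge h_0+11$, so $p_0\le h_0+11$. By~\eqref{eq:q}, the bound on $p_{k-1}$ passes to $q_k$. Then $W_i$, the rungs $j>k$ and all higher blocks vanish, so $p_k\le h_k+11$.
\end{proof}

\subsection{Wide peaks cannot cross a zone}
The lags $\eta_i$ are summable, so Lemma~\ref{lem:episodes} alone does not stop a wide peak from climbing. This is done by the next lemma, the central step of the proof.

\begin{lemma}\label{lem:barrier}
Let $i\ge2$ and let $E_0,\dots,E_n$ be a lineage with $\bl_0<i$. Then
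\begin{equation}\label{eq:barrier}
 \boxed{\operatorname{meas}\{t\in[a_n,e_n]:q_n(t)\ge\bL_i\}\le\varepsilon_i.}
\end{equation}
If $n>M_i$, then also $\lambda_n\le\varepsilon_i$.
\end{lemma}
\begin{proof}
It suffices to prove~\eqref{eq:barrier} for $n\le M_i+1$. Indeed, if $n>M_i$, then~\eqref{eq:count} gives $k\le M_i+1$ with $\ell_k>i$. By~\eqref{eq:mono}, $q_k>\bL_i$ on $[a_k,e_k]$, so $\lambda_n\le\lambda_k\le\varepsilon_i$.

\paragraph{Reduction to a common interval.}
Discarding the first members, assume $\bl_k\ge i$ for all $k\ge1$. Let $I=[a_n,\min_ke_k]$, possibly empty. By Lemma~\ref{lem:episodes}(c), $[a_n,e_n]\setminus I$ has length at most $2n\tau$. For $t\in I$, consider the largest $k$ such that $q_k<L_i$ on $[s_k,t]$. It exists and is nonincreasing in $t$, so $I$ splits into at most $n+1$ intervals on which it is constant.

Fix one such interval $I'$ and discard members again, so that this index is $0$. For $t\in I'$, Lemma~\ref{lem:height} applies, and~\eqref{eq:mono} gives
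\begin{equation}\label{eq:above}
 q_k(t)>\bL_{i-1}\qquad(1\le k\le n).
\end{equation}
If $n\le N$, then $q_n<\bL_i$ on $I'$ and there is nothing to estimate. So let $n>N$.

\paragraph{Counting oscillations.}
Let $t\in I'$ and $0\le j,k\le N$. Define $m_k(j,t)$ as the largest number of increasing times in $(s_k,t]$ at which, alternately, $p_k\ge h_j+3$ and $p_k\le h_j-3$, beginning with the former. Put $Q=36S_{i-1}$. We claim that $m_0(j,t)\le Q$ and that, for $k\ge1$,
\begin{equation}\label{eq:osc}
 m_k(j,t)+\one\big[\,|p_k(t)-h_j|<3\,\big]\le m_{k-1}(j^-,t)+Q\,\one[\ell_k<i].
\end{equation}

Let $m$ be the left-hand side. Since $p_k(s_k)\le5$, there are exit times $s_k<r_1<\dots<r_m<t$ with
\[
 p_k(r_l)=h_j-3,\ \ \dot p_k(r_l)\ge0\quad(l\text{ odd}),\qquad
 p_k(r_l)=h_j+3,\ \ \dot p_k(r_l)\le0\quad(l\text{ even}).
\]
Each alternation gives one exit, and the indicator accounts for a last, unfinished crossing.

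Call an odd exit \emph{early} if $q_k<L_i$ on $[s_k,r_l]$. There are none if $\ell_k\ge i$, because $r_1>a_k$. While $q_k<L_i$, only $W_{i-1}$ can raise $p_k$ within $[h_j-3,h_j+3]$, and then $\dot p_k\le S_{i-1}$. An episode has length at most $101$, so there are at most $17S_{i-1}+1$ early exits. Discard them, together with the even exit following each. This removes at most $Q$ exits. For $k=0$ it removes all of them, which proves the bound on $m_0$.

Let $k\ge1$ and write $h^-=h_{j^-}$. At a remaining odd exit the lower blocks vanish by~\eqref{eq:mono}, and $q_k\le h_N-9$. So rung $j$ is positive, and $\psi(-3)=5$ gives $q_k>h^-+5$. At an even exit $q_k<h^--4$, since otherwise $\psi(3)=-5$ and~\eqref{eq:p} would give $\dot p_k=U$. Thus $q_k$, starting from $q_k(s_k)=30$, alternately crosses $h^-+5$ upwards and $h^--4$ downwards, once for each remaining exit. By~\eqref{eq:q}, at these crossings $p_{k-1}>h^-+5$ and $p_{k-1}<h^--3$, respectively. This proves~\eqref{eq:osc}.

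By~\eqref{eq:count} and~\eqref{eq:osc}, every $m_k(j,t)$ is at most $Q(M_{i-1}+1)<N$. These integers are nondecreasing in $t$, so $I'$ splits into at most $(N+1)^3$ intervals on which all of them are constant. Fix one such interval $J$. For $1\le k\le n$ and $j\le N$ put
\begin{align*}
 X_{k,j}&=\{t\in J:|p_k-h_j|\le2\},& Y_{k,j}&=\{t\in J:|q_k-h_j|\le1\},\\
 X_{k,N+1}&=\{t\in J:p_k\ge\bL_i\},& Y_{k,N+1}&=\{t\in J:q_k\ge\bL_i\}.
\end{align*}
Given $j_N\le N$, define $j_{k-1}=j_k^-$ recursively. Then
\begin{equation}\label{eq:empty}
 X_{k,j_k}=\emptyset\quad\text{for some }1\le k\le N.
\end{equation}
Otherwise, the counts being constant on $J$, inequality~\eqref{eq:osc} would hold for each pair $(k,j_k)$ with the left indicator equal to $1$. Summing would give $N\le Q(M_{i-1}+1)$.

\paragraph{Covering the remaining visits.}
For $X\subset J$, let $c(X)-1$ be the least number of intervals of length at most $\tau$ that cover $X$. The complement of such a cover in $J$ consists of at most $c(X)$ intervals.

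Take a subinterval of $J$ that avoids $X_{k-1,j}$. If $j\le N$, the driver stays on one side of $[h_j-2,h_j+2]$. By~\eqref{eq:q}, $q_k$ can then move through $[h_j-1,h_j+1]$ in only one direction, at speed at least $U$. If $j=N+1$, then $q_k$ falls freely above $\bL_i$. In both cases the subinterval meets $Y_{k,j}$ in an interval of length at most $\tau$. Hence
\begin{equation}\label{eq:c1}
 c(Y_{k,j})\le2c(X_{k-1,j}).
\end{equation}

Next take a subinterval that avoids all of $Y_{k,0},\dots,Y_{k,N+1}$. By~\eqref{eq:above} only block $i$ acts there, and $W_i=0$. So $p_k$ falls freely above $\bL_i$. For $|p_k-h_j|\le2$ we have $P=2U\chi(h_N-q_k)\chi(q_k-h_{j^-})$. This expression is identically $0$ or identically $2U$ on the subinterval, and accordingly $\dot p_k\le-U$ or $\dot p_k=U$. If $k,j\le N$, then $q_k\le h_N-9$, and it is enough to avoid $Y_{k,j^-}$. Therefore
\begin{equation}\label{eq:c2}
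 c(X_{k,j})\le2\sum_{j'=0}^{N+1}c(Y_{k,j'}),\qquad\text{and}\qquad
 c(X_{k,j})\le2c(Y_{k,j^-})\ \text{ if }k,j\le N.
\end{equation}

By~\eqref{eq:empty},~\eqref{eq:c1} and the second bound in~\eqref{eq:c2}, $c(X_{N,j})\le4^N$ for $j\le N$. Also $X_{N,N+1}=\emptyset$ by Lemma~\ref{lem:height}. Each further step multiplies $\max_jc(X_{k,j})$ by at most $4N+8$, so $c(Y_{n,N+1})\le(4N+8)^{M_i+1}$. Summing over all $I'$ and $J$, the measure in~\eqref{eq:barrier} is at most
\[
 2(M_i+1)\tau+(M_i+2)(N+1)^3(4N+8)^{M_i+1}\tau\le\varepsilon_i.\qedhere
\]
\end{proof}

\subsection{The energy estimate}
Let $\Phi$ be an odd smooth diffeomorphism of $\R$, equal to the identity on $[-30,30]$, with $\Phi(L_i)=30+i$. Below, $C$ denotes constants independent of the history, the input and $T$. Since $L_i\ge i^2$, we have $\Phi(z)^2\le C|z|$.

\begin{lemma}\label{lem:energy}
There are $\sigma_0\in\Kinf$ and $C_0>0$ such that, for every solution and every $T\ge0$,
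\begin{equation}\label{eq:energy}
 \Phi(\norm{z_T})^2+\int_0^T\hat\alpha\big(\Phi(|z|)\big)\dd t\le\sigma_0(\norm{z_0})+C_0\int_0^Tv^2\dd t .
\end{equation}
\end{lemma}
\begin{proof}
Let $\norm{z_0}\le R$, and let $\nu$ be the number of live episodes starting before $T$. By Lemma~\ref{lem:episodes}(a), $\nu\le1+\int_0^Tv^2$. After time $4\Delta$, $|z|$ can reach a new maximum above $30$ only during a live episode. So Lemma~\ref{lem:basic} gives $\norm{z_T}\le R+1600+800\nu$, which bounds the first term.

\paragraph{Large values.}
Define the \emph{trace} of a live episode $E$ as the union of $E$ and of the sets $\tilde E-\Delta$, where $\tilde E$ ranges over the episodes with parent $E$. It is contained in $[s,s+3\Delta]$. Every $t\ge8\Delta$ with $|z(t)|>30$ lies in a trace.

By Lemma~\ref{lem:basic}(a) there is $i_0\ge2$, depending only on $R$, such that $\bl<i_0$ for all live episodes starting before $7\Delta$. A parent starts at most $4\Delta$ before its child. Hence a live episode $E$ starting after $T_R=7\Delta+4\Delta(M_{i_0}+1)$ ends a lineage with $\bl_0<i_0$ and $n>M_{i_0}$. By Lemma~\ref{lem:barrier}, $E$ satisfies~\eqref{eq:barrier} for all $i\ge i_0$. It does so for $1\le i<i_0$ too, because $\lambda\le\varepsilon_{i_0}\le\varepsilon_i$.

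In $E$, $p$ can reach $L_{i+2}$ only after $q$ has reached $L_{i+1}$. From then until time $e$ we have $q>\bL_i$, by~\eqref{eq:mono}. So $p\ge L_{i+2}$ only within $[e-\varepsilon_i,e+\tau_{i+2}]$. By~\eqref{eq:q}, the part of the trace where $|z|\ge L_{i+2}$ then has measure at most $2(\varepsilon_i+2\tau_{i+2})\le4\varepsilon_i$. By~\eqref{eq:eps}, the integral of $\hat\alpha(\Phi(|z|))$ over the trace is at most
\begin{equation}\label{eq:trace}
 3\Delta\hat\alpha(33)+\sum_{i\ge1}4\varepsilon_i\hat\alpha(33+i)\le C.
\end{equation}

\paragraph{Small values.}
Remove from $[T_R+3\Delta,T]$ the intervals $[s,s+4\Delta]$ of all live episodes. At most $\nu+1$ intervals remain. On them $|z(t)|\le30$ and $|z(t-\Delta)|\le30$, so $\dot z=-d(z)+b_0v$ and $\frac{\mathrm d}{\mathrm dt}z^2\le-\frac13z^2+v^2$. Since $\hat\alpha(s)\le Cs^2$ on $[0,30]$, they contribute at most $C(1+\nu+\int_0^Tv^2)$ to the integral. The removed part contributes at most $C\nu$, by~\eqref{eq:trace}. The contribution of $[0,T_R+3\Delta]$ is bounded in terms of $R$, by Lemma~\ref{lem:basic}(a).

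This proves~\eqref{eq:energy} with a nondecreasing function $\sigma_1$ in place of $\sigma_0$. It remains to treat $\norm{z_0}\le1$. If $\int_0^Tv^2>1$, we absorb $\sigma_1(1)$ into $C_0$. Otherwise $\dot z=-z+v$ as long as $|z|\le2$, so $z(t)^2+\int_0^tz^2\le\norm{z_0}^2+\int_0^tv^2\le2$ on all of $[0,T]$. Thus $\sigma_1(R)$ can be replaced by $CR^2$ for $R\le1$, and the result has a $\Kinf$ majorant.
\end{proof}

\subsection{The functional}\label{sec:V}
Put $x(t)=\Phi(z(\Delta t))$ and $u(t)=\sqrt{C_0\Delta}\,v(\Delta t)$. Then $x$ solves an equation~\eqref{eq:scalar} with $g,b$ smooth and $b$ compactly supported. On $[-2,2]^2$, $g(x,y)=-\Delta x$ and $b$ is constant. Lemma~\ref{lem:energy} gives $\sigma\in\Kinf$ with
\begin{equation}\label{eq:energyx}
 \norm{x_T}^2+\int_0^T\big(x^2+2\alpha(|x|)\big)\dd t\le\sigma(\norm{x_0})+\int_0^Tu^2\dd t.
\end{equation}
With $x$ the solution from the history $\phi$ under the input $u$, define
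\begin{equation}\label{eq:V}
 \boxed{V(\phi)=\sup_{T\ge0,\ u}\Big\{\tfrac12\norm{x_T}^2+\int_0^T\big(\alpha(|x|)-u^2\big)\dd t\Big\}.}
\end{equation}
The expression in braces equals $\frac12\norm\phi^2$ for $T=0$. By~\eqref{eq:energyx} it is at most $\frac12\sigma(\norm\phi)-\frac12\int_0^Tu^2$. This gives the bounds in (i). It also shows that on the ball $\norm\phi\le R$ we may restrict the supremum to $\int_0^Tu^2\le\sigma(R)$.

Take such a pair $(T,u)$, and solutions $x,\tilde x$ from two histories $\phi,\tilde\phi$ in the ball. By~\eqref{eq:energyx} both are bounded by $\sqrt{2\sigma(R)}$. Let $\Omega\subset[0,T]$ be the set where one of them exceeds $2$ in modulus at time $t$ or $t-1$. Its measure is at most $1+2\sigma(R)$. The difference $\xi=|x-\tilde x|$ satisfies, almost everywhere,
\[
 \dot\xi(t)\le-\Delta\,\xi(t)+c_R\big(1+|u(t)|\big)\one_\Omega(t)\max_{[-1,t]}\xi ,
\]
with $c_R$ depending only on $R$. The integral of $(1+|u|)\one_\Omega$ is bounded in terms of $R$. Gronwall's inequality and one more integration give $\max_{[-1,T]}\xi+\int_0^T\xi\le c_R'\norm{\phi-\tilde\phi}$. Since $\alpha$ is locally Lipschitz, $V$ is Lipschitz on the ball.

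Finally fix $\phi$ and a constant input $u$ on $[0,h]$. Continuing it by arbitrary inputs in~\eqref{eq:V} yields
\[
 V(\phi)\ge\int_0^h\big(\alpha(|x|)-u^2\big)\dd t+V(x_h).
\]
We have $\norm{x_h-\phi_{h,f(\phi,u)}}=o(h)$, and $V$ is Lipschitz near $\phi$. Dividing by $h$ gives the inequality in (ii). With Lemma~\ref{lem:basic}(a), parts (i) and (ii) of Theorem~\ref{thm:main} are proved.

\section{Divergence under a constant input}\label{sec:div}
Let $v\equiv4$, that is, $u_*=4\sqrt{C_0\Delta}$. Fix $i\ge1$ and $0\le j\le N$. A continuous function $p$ on $[-50,50]$ is an \emph{$(i,j)$-pulse} if, for some $t_f\in[0,8w]$, the following hold.
\begin{enumerate}[label=(P\arabic*)]
\item $-5\le p\le h_j+11$ everywhere, $p\le5$ outside $[-1,3]$, $p\le30$ outside $[0,\frac12]$, and $p<L_i$ after time $9w+3j\tau$.
\item $p\ge h_j+10$ on $[t_b,t_f]$, where $t_b=t_f-w/4+10j\eta$.
\item $p\ge h_j+7$ on $[t_c+\tau,t_f]$, where $t_c=\inf\{t:p>h_0+7\}$.
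\item After $t_f$, once $p<h_j-3$, it never exceeds $h_j-3$ again.
\item If $j\ge1$, then after $t_f$ we have $\dot p\le-U$ whenever $|p-h_j|\le2$.
\end{enumerate}
Note that $0\le t_c\le t_b\le t_f-10\eta$. Smooth $(i,0)$-pulses exist: let $p$ rise monotonically from $4$ to $h_0+10$ on $[0,w]$, stay there until $t_f=2w$, return monotonically to $4$ by time $3w$, and equal $4$ elsewhere.

\begin{lemma}\label{lem:pulse}
Let $T\ge-50$ and suppose $z(T+\cdot)$ is an $(i,j)$-pulse. If $j<N$, then $z(T+2\Delta+\cdot)$ is an $(i,j+1)$-pulse. If $j=N$, then $z(T'+\cdot)$ is an $(i+1,0)$-pulse for some $T'\ge T+2\Delta$.
\end{lemma}
\begin{proof}
For $|t|\le50$ write $p(t)=z(T+t)$, $\tq(t)=-z(T+\Delta+t)$ and $\tp(t)=z(T+2\Delta+t)$.

\paragraph{The negative peak.}
The function $\tq$ starts in $[-5,5]$ and has driver $p$. By (P1), $\tq\ge-5$ throughout, and $|\tq|\le5$ outside $[0,3]$. The last bound in~\eqref{eq:q} also holds for $|\tq|\le5$, because the input contributes at most $4$. So (P1)--(P3) give
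\begin{gather*}
 \tq\le h_j+11,\qquad \tq\le h_0+7\text{ before }t_c,\qquad
 \tq\ge h_j+6\text{ on }[t_c+2\tau,t_f],\\
 \tq\ge h_j+9\text{ on }[t_b+\tau,t_f],\qquad
 \tq<L_i\text{ after }t_e:=9w+(3j+1)\tau,\qquad \tq\le30\text{ after time }1.
\end{gather*}

\paragraph{The start and the end of the positive peak.}
We have $\tp\ge-5$ throughout. On $[-50,0]$, $\dot{\tp}=-\tp+4\chi_{[-4,4]}(\tp)$, so $3.9\le\tp(0)\le5$. Only the gaps below zone $i$ are visited, so $\dot{\tp}\ge-4-16U_{i-1}/200$ when $3\le\tp\le4$. Since $t_f\le8/U_{i-1}$, it follows that $\tp\ge3$ on $[0,t_f]$.

Up to time $t_c+2\tau$, the terms $A_r$ with $r<i$ raise $\tp$ by at most $16w/\eta_{i-1}<\frac12$, and $A_i$ raises it by at most $4\tau/\eta\le1$. Hence $\tp<7$ up to that time, and no $H_r$ or $W_r$ has acted. On $[t_b+\tau,t_f]$, $A_i$ gives $\dot{\tp}\ge1/\eta$ for $3\le\tp\le8$. Therefore
\begin{equation}\label{eq:armed}
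 \tp\ge8\quad\text{on }[t_b+\tau+5\eta,\ t_f].
\end{equation}

To enter a lower zone after $t_f$, $\tq$ must cross a gap. This makes $\tp\le1$ until $\tq$ drops below $6$, which cannot happen before time $1$. So $P=0$ after $t_e\le10w$. Consequently $\tp<L_i$ after $t_e+\tau$, $\tp\le30$ after time $\frac12$, and $\tp\le5$ after time $3$.

\paragraph{Climbing a rung ($j<N$).}
As in Lemma~\ref{lem:height}, $\tp\le h_{j+1}+11$, which completes (P1). On $[t_c+2\tau,t_f]$ the rungs $0,\dots,j+1$ give $\dot{\tp}\ge U$ for $8\le\tp\le h_{j+1}+10$. With~\eqref{eq:armed}, this proves (P2) and (P3), with the same $t_f$.

Let $t_1$ be the first time after $t_f$ with $\tq=h_j-4$. On $[t_f,t_1]$, rung $j+1$ keeps $\tp\ge h_{j+1}+3$, because $\psi(3)=-5$. By~\eqref{eq:q}, $p(t_1)<h_j-3$. By (P4), both $p$ and $\tq$ stay at most $h_j-3$ afterwards. From then on $P=0$ at $\tp=h_{j+1}-3$ and for $|\tp-h_{j+1}|\le2$. This proves (P4) and (P5).

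\paragraph{Passing the window ($j=N$).}
Let $t_1\le t_e$ be the first time after $t_f$ with $\tq=h_N+1$. On $[t_c+2\tau,t_1]$ only $A_i$ acts, so $\tp\le9$ up to $t_1$, and $\tp(t_1)\ge8$.

Since $\dot{\tq}(t_1)\le0$, we have $p(t_1)<h_N+2$. By (P5), $p$ remains at least $h_N-2$ for a further time of at most $4/U$. During that time $p-\tq$ is nonincreasing, so $\dot{\tq}=U(2\chi(p-\tq)-1)$ stays nonpositive. Afterwards $\tq$ falls freely while above $h_N-2$. Thus, after $t_f$, $\tq$ crosses $[h_N-1,h_N+1]$ exactly once. It does so monotonically, within time $6/U$, at speed at most $U$.

During the crossing $A_i$ keeps $\tp\ge8$, and $\tp\le9$ until $\tq=h_N+\frac14$. Put $h'=h_{i+1,0}$. For $8\le\tp\le h'+10$, the term $W_i$ gives $\dot{\tp}\ge0$ while $|\tq-h_N|\le\frac12$, and $\dot{\tp}\ge S_i$ while $|\tq-h_N|\le\frac18$. The latter lasts at least $1/(4U)$, and $S_i/(4U)=2L_{i+1}>h'+10$. Hence $\tp\ge h'+10$ while $\tq$ goes from $h_N-\frac14$ to $h_N-\frac12$, which takes at least $w_{i+1}/4$. Take the end of this passage as the new $t_f$.

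Afterwards $\tp$ is nonincreasing while above $\bL_i$, and $\tp<L_{i+1}$ after $t_1+6/U+\tau_{i+1}$. Also $\tp\le h'+11$ throughout. Finally, as in the first paragraph, $|z|\le5$ on $[T+2\Delta+50,T+3\Delta]$. So (P1)--(P4) hold for $(i+1,0)$ with $T'=T+2\Delta+t_1$.
\end{proof}

Start from a smooth history such that $z(-50+\cdot)$ is a $(1,0)$-pulse. By Lemma~\ref{lem:pulse}, $z$ exceeds every $L_i$, so $x$ exceeds every $30+i$. An ISS estimate would give $|x(t)|\le\beta(\norm{x_0},0)+\mu(u_*)$ for all $t$. This completes the proof of Theorem~\ref{thm:main}.

\section{Failure of ISS under uniform global stability}\label{sec:ugs}
We now close the climb into cycles. For each positive multiple $r$ of $4$, call the blocks $r-3,\dots,r$ \emph{group} $r$, and put $\omega_r=w_{r-3}=1/U_{r-4}$. Keep all parameters, and make two changes to~\eqref{eq:system} for each such $r$:
\begin{enumerate}[label=(\alph*)]
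\item replace $H_r+W_r$ by the \emph{return term} $2U_r\,\chi_{[8,\,h_{r-3,0}+10]}(p)\,\chi_{[L_r+1,\,\bL_r-1]}(q)$;
\item add $(U_r-U_{r-4})\,\chi_{[h_{r,0}+8,\,h_{r,0}+9]}(q)$ to $F(q,y)$.
\end{enumerate}
The first change sends a peak in zone $r$ back to zone $r-3$. The second restores its width. An undriven $q$ still decreases, but it now needs time $\omega_r$ to cross $[h_{r,0}+8,h_{r,0}+9]$, and it loses at most $3\omega_r$ in zone $r$.

The two lower bounds in~\eqref{eq:q} are unchanged, and so is the equality outside the zones $r$. An undriven $q$ still passes below $30$ within time $\tau_0$, since $\sum_r3\omega_r<\tau_0/4$. Hence Lemma~\ref{lem:basic}, property~\eqref{eq:mono}, Lemma~\ref{lem:episodes}(a),(b) and Lemma~\ref{lem:height} hold with the same proofs. So does Lemma~\ref{lem:episodes}(c) when $\bl$ is not a multiple of $4$.

\paragraph{Uniform global stability.}
The blocks up to $r$ now vanish for $p\ge h_{r,0}+11$. So $\norm{z_0}\le\bL_r$ implies $|z|\le\bL_r$ forever, for every input. If $\norm{z_0}\le1$ and $\norm v_\infty\le1$, then $\dot z=-z+v$ and $|z|\le\max\{\norm{z_0},\norm v_\infty\}$. Together these bounds give UGS.

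\paragraph{Episodes eventually stay short.}
Assign a live episode to the group $r$ containing $\bl$. By the previous paragraph, the group cannot increase along a lineage. If $\bl\ne r$, let $e^*=e$. If $\bl=r$, let $e^*$ be the first time in the episode with $q=L_r$. Put $\lambda^*=e^*-a$, so that $|\lambda^*|\le\Delta+1$. In both cases $p$ falls freely above $L_{r-2}$ after $e^*$, by~\eqref{eq:mono} and the form of the return term.

Let $E$ be a live episode of group $r$ with parent $E'$. Put $\Lambda=\lambda^*(E')$ if $E'$ is in group $r$ and $\bl(E)\ge r-2$, and $\Lambda=\lambda(E')$ otherwise. Then
\begin{equation}\label{eq:star}
 \lambda^*(E)\le\Lambda-\eta_r/2,\qquad\lambda(E)\le\Lambda+3\omega_r .
\end{equation}
If $\bl(E)\ne r$, this is the proof of Lemma~\ref{lem:episodes}(c), with $e^*(E')$ in place of $e'$ in the first case. If $\bl(E)=r$, the same proof applies after two observations. The driver exceeds $L_r$ at time $e^*$, and it also does so at some time in $[e-\tau_r-3\omega_r,e]$.

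Call an episode of group $r$ \emph{short} if $\lambda\le4\omega_r$, and \emph{very short} if in addition $\lambda^*\le\omega_r$. We use three facts.
\begin{enumerate}[label=(\arabic*)]
\item A live child of a short episode is very short if it is in a lower group. This follows from~\eqref{eq:star} and $4\omega_{r+4}\le\omega_r$.
\item A live child of a very short episode of group $r$ is very short if it has $\bl\ge r-2$, by~\eqref{eq:star}. It is short if it has $\bl=r-3$, by Lemma~\ref{lem:episodes}(c).
\item Let $E_0,\dots,E_n$ be a lineage in group $r$ with $\bl_0=r-3$ and $n\le M_{r-2}+1$. Then $\lambda_k$ decreases, and $E_n$ is very short if $n=M_{r-2}+1$. Indeed $n\le N_{r-1}$, so Lemma~\ref{lem:height} with $i=r-1$ gives $q_k<L_r$ for $k\ge1$. Hence Lemma~\ref{lem:episodes}(c) and the proof of Lemma~\ref{lem:barrier} with $i=r-2$ apply unchanged, and give $\lambda_n\le\varepsilon_{r-2}\le\omega_r$.
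\end{enumerate}
By these facts, a lineage starting at a very short episode contains only short episodes up to the next very short one. So all its members are short.

Now let $\norm{z_0}\le R$. Only finitely many groups occur, so a long lineage has a long stretch in one group $r$. By~\eqref{eq:star}, such a stretch cannot contain more than $4(\Delta+1)/\eta_r+1$ consecutive members with $\bl\ge r-2$. If it is long enough, (3) therefore produces a very short member. Thus all live episodes starting after a time $T_R$, depending only on $R$, are short.

\paragraph{The functional.}
Take a short episode and a multiple $r\ge8$ of $4$. If its group is lower than $r$, then $|z|<L_{r-3}$ at the peaks in its trace. Otherwise these peaks exceed $L_{r-3}$ on a set of measure at most
\[
 2\Big(4\omega_r+2\tau_{r-3}+\sum_{r'\ge r}3\omega_{r'}\Big)\le18\,\omega_r\le\varepsilon_{r-4}.
\]
On $[L_{r-3},L_{r+1}]$ we have $\Phi\le35+(r-4)$. By~\eqref{eq:eps}, the integral of $\hat\alpha(\Phi(|z|))$ over these peaks is again bounded by a constant, as in~\eqref{eq:trace}. The rest of the proof of Lemma~\ref{lem:energy} and all of Section~\ref{sec:V} are unchanged. This proves (i) and (ii).

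\paragraph{Persistent peaks.}
Let $v\equiv4$. Lemma~\ref{lem:pulse} is unaffected when $i$ is not a multiple of $4$. We claim that an $(r,0)$-pulse is followed by an $(r-3,0)$-pulse. The first two paragraphs of its proof hold with $t_e=9w_r+\tau_r+3\omega_r\le4\omega_r$. In addition $\tq\ge h_{r,0}+8$ on $[t_f,t_f+\omega_r]$.

On $[t_c+2\tau_r,t_f+\omega_r]$ the return term gives $\dot{\tp}\ge U_r$ for $8\le\tp\le h_{r-3,0}+10$. With~\eqref{eq:armed}, this gives (P2) and (P3), the new $t_f$ being $t_f+\omega_r$. No other term raises $\tp$ above $9$, and $P=0$ after $t_e$, so (P1) holds. After the new $t_f$ the driver is below $L_r$, so the factor $\chi_{[L_r+1,\bL_r-1]}(\tq)$ is nonincreasing in time. Since $K=0$ while this factor is positive, (P4) follows. This proves the claim.

The solution starting from an $(r-3,0)$-pulse therefore runs through group $r$ forever, and $\limsup_{t\to\infty}x(t)\ge30+r$. ISS would bound this by $\mu(u_*)$ for every $r$. This completes the proof of Theorem~\ref{thm:ugs}.

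\section{Conclusions}
Conjecture~4 of~\cite{survey} fails for smooth scalar equations with one discrete delay and one affine input. It fails with a coercive functional, with any prescribed growth of the dissipation rate at infinity, and under a constant input. Uniform global stability does not restore it in this class. We have not settled whether a scalar counterexample with one discrete delay can have a purely additive input, or a functional with quadratic upper and lower bounds together with a quadratic dissipation rate.

\end{document}
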